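\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand\cst[1]{\mathsf{#1}}
\newcommand\unif{\stackrel{?}{=}}
\newcommand\seq[1]{\overline{#1}}
\newcommand\code[1]{\ulcorner #1\urcorner}
\newcommand\cg{\cst{g}}
\newcommand\ch{\cst{h}}
\newcommand\cd{\cst{d}}
\newcommand\co{\cst{o}}
\newcommand\ce{\cst{e}}
\newcommand\then{\mathbin{;}}
\newcommand\both{\mathbin{\&}}
\newcommand\wait{\mathrm{wait}}

\begin{document}

\title{Undecidability of Solid Unification with One Shared Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Vukmirovi\'c, Bentkamp, and Nummelin showed that two solid terms have a finite
complete set of unifiers if one of them is linear and they share no variables.
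We show that one shared variable makes unifiability undecidable, even if it is
the only free variable, is second-order, and occurs once on each side. Our
problems use one binary constant and one bound variable, and each has at most
one solution. Another problem of the same shape has no complete set of unifiers
that a regular or higher-order tree grammar generates. The bound variable is
essential. If no free variable occurs below a $\lambda$-abstraction,
unifiability of solid terms is decidable when every variable occurs at most
twice, and undecidable for a single variable that occurs three times.
\end{abstract}

\maketitle

\section{Introduction}

Higher-order unification asks for substitutions that make two simply typed
$\lambda$-terms equal. It is undecidable already at order two~\cite{Gol81}, and
a solvable problem may need infinitely many unifiers to describe its solutions.
Theorem provers therefore try to recognize subproblems that belong to
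well-behaved fragments.

The procedure of Vukmirovi\'c, Bentkamp, and Nummelin (VBN)~\cite{VBN21} is
built around this idea. It hands subproblems to \emph{oracles}, which return a
finite complete set of unifiers (CSU) or report that there is no unifier. VBN
contribute an oracle for \emph{solid} terms, in which every argument of a free
variable is a bound variable or a ground term of base type. They prove that
$s\unif t$ has a finite CSU if $s$ and $t$ are solid, $s$ is linear, and the two
terms have no free variable in common. To justify the last condition, they point
to $\lambda x.\,F\,(\cst f\,x)\unif\lambda x.\,\cst f\,(F\,x)$, which is solved
by $F\mapsto\lambda z.\,\cst f^n\,z$ for every~$n$.

This example is harmless. It is easy to solve, and a regular grammar generates
its solutions. One may hope, then, that a shared variable costs only finiteness.
An oracle might still detect failure, and a grammar might stand in for the
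finite CSU, a device that VBN propose as future work. We show that both hopes
fail for problems of nearly the same shape,
\begin{equation}\label{eq:main}
  \lambda x.\,F\,\seq s_m \;\unif\; \lambda x.\,\cg\,u\,(F\,\seq t_m),
\end{equation}
where $\cg$ is a binary constant, $x$ has base type, and the terms $\seq s_m$,
$\seq t_m$, and $u$ are built from $\cg$ and $x$ alone
(Section~\ref{sec:problem}). Both sides are solid, linear, and second-order. The
only hypothesis of VBN's theorem that fails is that $F$ is shared.

First, unifiability of~\eqref{eq:main} is undecidable
(Section~\ref{sec:undecidability}). This holds for one fixed choice of
$\seq s_m$ and $\seq t_m$, with a large arity $m$, and for a family of problems
that have at most one solution each. To our knowledge, the best published
undecidability result for ground arguments uses five variable
occurrences~\cite{LV00}. Our two occurrences are optimal by VBN's theorem.

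Second, the solutions of~\eqref{eq:main} can form an infinite set so sparse that
no regular or higher-order tree grammar generates an infinite subset of it
(Section~\ref{sec:sparse}).

Third, the undecidability depends on the binder $\lambda x$. We give a decision
procedure for solid problems in which no free variable occurs below a $\lambda$
and each occurs at most twice (Section~\ref{sec:decidable}). The number of
variables and the order of the constants are unrestricted. This yields a new
oracle for detecting failure.

Last, this fragment cannot be extended by one more occurrence. A single variable
with three occurrences gives undecidability without any binder
(Section~\ref{sec:three}). The following table summarizes the status of solid
problems:
\begin{center}
\medskip
\begin{tabular}{lll}
\toprule
Occurrences & Free variables & No free variable\\
per variable & allowed below $\lambda$ & below $\lambda$\\
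\midrule
at most 1 & finite CSU~\cite{VBN21} & finite CSU~\cite{VBN21}\\
at most 2 & undecidable (Theorem~\ref{thm:main})
          & decidable (Theorem~\ref{thm:decidable})\\
at most 3 & undecidable & undecidable (Theorem~\ref{thm:three})\\
\bottomrule
\end{tabular}
\medskip
\end{center}

The lower bounds rest on one observation. Levy and Veanes~\cite{LV00} used
equations like~\eqref{eq:main}, without the binder, to express reachability by
rewriting, which is decidable for ground rules. Under the binder, the value of
$F$ cannot mention $x$, so \emph{every} leaf must be rewritten in \emph{every}
step. Disjoint subterms then share a clock, and their running times can be
compared. This lets us compute with the sets of numbers studied by Je\.z and
Okhotin~\cite{Jez08,JO10,JO17} in the theory of conjunctive grammars.

\section{Background}

We follow VBN's notation. Terms are simply typed and are identified with their
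$\eta$-long $\beta$-normal forms. We write $F,G$ for free variables, $x,y,z$ for
bound variables, $\cst f,\cg,\ch$ for constants, and $\seq s_m$ or $\seq s$ for
a sequence $s_1,\dots,s_m$. A term is \emph{ground} if it has no free variables,
and \emph{closed} if it contains the binders of all its bound variables. Thus a
ground subterm may contain variables that are bound higher up. The \emph{size}
of a term counts its constants, variables, and abstractions.

A \emph{problem} is a finite multiset of constraints $s\unif t$ between closed
terms of the same type. Substitutions map free variables to closed terms. A
\emph{unifier} is a substitution $\sigma$ with $\sigma s=\sigma t$ for every
constraint. A set $U$ of unifiers is a \emph{CSU} if every unifier agrees with
$\theta\sigma$, for some $\sigma\in U$ and some $\theta$, outside a fixed set of
auxiliary variables that do not occur in the problem.

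A term is \emph{linear} if no free variable occurs in it more than once. A
problem is \emph{solid} if all its terms are solid, \emph{quadratic} if no free
variable occurs in it more than twice, and \emph{binder-free} if no free
variable occurs below a $\lambda$.

Suppose that $\sigma F=\lambda\seq z.\,B$, where $B$ and the parameters $\seq z$
have base types. For ground $\seq s$, the term $\sigma(F\,\seq s)$ is obtained
from $B$ by replacing each $z_j$ by $s_j$. We denote it by $B[\seq s]$. The
replacement creates no redex, so every symbol of $B$ other than a parameter
survives in $B[\seq s]$.

\begin{rem}\label{rem:solutions}
If $F$ is the only free variable of a problem, we call $\sigma F$ a
\emph{solution} whenever $\sigma$ is a unifier. A ground term has no proper
instances. Hence, if all solutions are ground, then
$\{\sigma F\mid\sigma\in U\}$ is the set of all solutions for every CSU~$U$.
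\end{rem}

\section{The Unification Problem}\label{sec:problem}

Problem~\eqref{eq:main} describes the runs of a rewrite system in which all
leaves of a tree move at once. We first establish this correspondence and then
show how to program with such systems. One base type suffices.

\subsection*{Synchronous Rewriting}

Given a finite set of \emph{labels}, a \emph{tree} is a label or an expression
$\cg\,v\,w$, where $v$ and $w$ are trees. One of the labels is $\cd$, for
``done''. A \emph{table} is a list of distinct rules
$l_1\to r_1,\dots,l_m\to r_m$ between trees such that the first rule is
$\cg\,\cd\,\cd\to\cd$ and no other rule has the form $\cg\,v\,w\to w$.

A \emph{frame} is a term built from $\cg$ and the parameters $z_1,\dots,z_m$
alone. A frame $C$ is a \emph{step} from the tree $C[\seq l]$ to the tree
$C[\seq r]$. Since frames contain no labels, every leaf takes part in every
step. A \emph{run} of length $n\ge0$ from a tree $u$ is a sequence
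$C_1,\dots,C_n$ such that $C_i$ is a step from $v_{i-1}$ to $v_i$, for some
trees with $v_0=u$ and $v_n=\cd$.

We code trees as terms over $\cg$ and $x$. The code of the $i$th label, for
$i\ge1$, is $(\cg\,x)^i\,x$, and
$\code{\cg\,v\,w}=\cg\,\code v\,\code w$. No code equals $x$, and a code has
first argument $x$ exactly if it is the code of a label. It follows by induction
that the coding is injective.

\begin{lem}\label{lem:decode}
Let $v$ be a tree, and let $C$ be a term of base type that may contain the
parameters but not $x$. If $C[\code{\seq l}]=\code v$, then $C$ is a frame and
$C[\seq l]=v$.
\end{lem}

\begin{proof}
We use induction on $C$. If $C$ is a parameter, the claim follows from
injectivity. Otherwise the head of $C$ survives the replacement, so
$C=\cg\,C'\,C''$. The term $C'[\code{\seq l}]$ is not $x$, because it is either
a code or has the same head as $C'$. Hence $v$ is not a label. We can write
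$v=\cg\,v'\,v''$ and apply the induction hypothesis to $C'$ and $C''$.
\end{proof}

\begin{lem}\label{lem:runs}
For every table and every tree $u$, the solutions of
\[
  \lambda x.\,F\,\code{l_1}\ldots\code{l_m}\;\unif\;
  \lambda x.\,\cg\,\code u\,(F\,\code{r_1}\ldots\code{r_m})
\]
are exactly the terms
$\lambda\seq z.\,\cg\,C_1\,(\cg\,C_2\,(\cdots(\cg\,C_n\,z_1)\cdots))$ such that
$C_1,\dots,C_n$ is a run from $u$. In particular, the solutions are ground, they
are in bijection with the runs from $u$, and each is larger than the length of
its run.
\end{lem}

\begin{proof}
A closed term $\lambda\seq z.\,B$ does not contain the variable $x$ of the
problem. It is a solution if and only if
\begin{equation}\label{eq:body}
  B[\code{\seq l}]=\cg\,\code u\,(B[\code{\seq r}]).
\end{equation}
We prove by induction on $B$, for all $u$ at once, that~\eqref{eq:body} holds if
and only if $B$ has the stated form.

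If $B=z_j$, then~\eqref{eq:body} means $l_j=\cg\,u\,r_j$ by injectivity. By the
definition of a table, this holds exactly if $j=1$ and $u=\cd$, which is the
case of the empty run.

If $B$ is not a parameter, both conditions require $B=\cg\,C\,B'$.
Then~\eqref{eq:body} splits into
\[
  C[\code{\seq l}]=\code u
  \qquad\text{and}\qquad
  B'[\code{\seq l}]=\cg\,(C[\code{\seq r}])\,(B'[\code{\seq r}]).
\]
By Lemma~\ref{lem:decode}, the first equation says that $C$ is a step from $u$
to the tree $u'=C[\seq r]$. The second is then~\eqref{eq:body} for $B'$ and
$u'$, and the induction hypothesis applies.
\end{proof}

\subsection*{Processes}

Let $\mathcal N$ be a finite set of \emph{nonterminals}. As labels we take
$\cd$, the nonterminals, and a \emph{waiting label} $\hat A$ for each
$A\in\mathcal N\cup\{\cd\}$. The \emph{processes} are the following trees:
$\cd$ and the nonterminals are processes, and if $w,w'$ are processes and
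$A\in\mathcal N\cup\{\cd\}$, then so are
\[
  w\parallel w' \;=\; \cg\,w\,w'
  \qquad\text{and}\qquad
  w\then A \;=\; \cg\,w\,\hat A.
\]
A waiting label alone is not a process. A \emph{program} is a finite set of
rules $A\to w$ with $A\in\mathcal N$ and $w$ a process. Its table consists of
the rules
\[
  \cg\,\cd\,\cd\to\cd,\qquad
  \cg\,\cd\,\hat A\to A,\qquad
  \hat A\to\hat A
  \qquad(A\in\mathcal N\cup\{\cd\}),
\]
followed by the rules of the program. Only the first of these has the form
$\cg\,v\,w\to w$, as required. Let $\#(w,n)$ be the number of runs of length $n$
from~$w$.

\begin{lem}\label{lem:count}
We have $\#(\cd,0)=1$ and $\#(w,0)=0$ for $w\ne\cd$. Moreover, for all $n\ge0$
and all processes $w,w'$,
\begin{align*}
  \#(\cd,n+1)&=0,\\
  \#(A,n+1)&=\textstyle\sum_{A\to v}\#(v,n)
     &&(A\in\mathcal N),\\
  \#(w\parallel w',n+1)&=\#(w,n)\cdot\#(w',n),\\
  \#(w\then A,n+1)&=\textstyle\sum_{i+j=n}\#(w,i)\cdot\#(A,j)
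     &&(A\in\mathcal N\cup\{\cd\}).
\end{align*}
\end{lem}

\begin{proof}
The values at $0$ hold by definition. A step from a label is a single parameter,
that is, a rule with this label as its left-hand side. This gives the first two
equations. It also shows that there is exactly one step from $\hat A$, which
leads to $\hat A$.

A step from $\cg\,v\,v'$ is either a parameter, which we call a root step, or a
frame $\cg\,C\,C'$ where $C$ and $C'$ are steps from $v$ and $v'$. By induction,
steps lead from processes to processes. Only a root step can turn $\cg\,v\,v'$
into a label. So a run from $\cg\,v\,v'$ has a first root step, and the steps
before it amount to two equally long sequences of steps from $v$ and from $v'$.

For $w\parallel w'$, the second component remains a process. The first root step
must therefore be $\cg\,\cd\,\cd\to\cd$. It ends the run, and the two sequences
before it are runs from $w$ and $w'$. For $w\then A$, the second sequence is
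determined by its length and stays at $\hat A$. The first root step must be
$\cg\,\cd\,\hat A\to A$, so it is preceded by a run from $w$ and followed by a
run from $A$. In both cases the decomposition is clearly reversible.
\end{proof}

Let $\wait_0=\cd$ and $\wait_{n+1}=\wait_n\then\cd$. By Lemma~\ref{lem:count},
there is exactly one run from $\wait_n$, and it has length $n$.

\begin{exa}\label{exa:clock}
Consider the program $A\to\cd$, $A\to\wait_0\then A$, $A'\to\cd$,
$A'\to\wait_1\then A'$. The runs from $A$ have lengths $1,3,5,\dots$, and those
from $A'$ have lengths $1,4,7,\dots$. Because $\cd$ cannot wait, the two
components of $A\parallel A'$ must finish together. The runs from
$A\parallel A'$ thus have lengths $2,8,14,\dots$.
\end{exa}

\section{Proof of Undecidability}\label{sec:undecidability}

We reduce from the halting problem for deterministic counter
machines~\cite{Min67}. An instruction of such a machine either increments a
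counter, or branches on whether a counter is zero and decrements it if it is
not. The input is placed in the first counter, and the other counters start at
zero.

\begin{thm}\label{thm:main}
From a counter machine $M$ one can construct terms $\seq s_m$ and $\seq t_m$ and
a computable sequence of terms $u_0,u_1,\dots$, all built from $\cg$ and $x$,
with the following property. If $M$ halts on input $i$ after $n$ steps, then
\[
  \lambda x.\,F\,\seq s_m\;\unif\;\lambda x.\,\cg\,u_i\,(F\,\seq t_m)
\]
has exactly one solution, which is ground and has size greater than $n$. If $M$
does not halt on input $i$, the problem has no solution. In particular, there
are fixed $\seq s_m$ and $\seq t_m$ for which it is undecidable, given $u$,
whether~\eqref{eq:main} has a unifier.
\end{thm}

The proof codes configurations of $M$ as numbers and represents these numbers by
lengths of runs. By Lemma~\ref{lem:count}, processes can form unions, sums, and
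intersections of sets of lengths. These are the operations of conjunctive
grammars over a one-letter alphabet. Je\.z and Okhotin showed that such grammars
can edit the digits of a number, and that their emptiness problem is
undecidable, even without ambiguity~\cite{JO10,JO17}. We use their method, but
give a direct construction, because we need one fixed program and an exact count
of its runs.

\begin{defi}
A \emph{number system} consists of finitely many nonterminals, each naming a set
of positive integers, and finitely many \emph{productions} of the forms
\[
  A::=c\quad(c\ge1)
  \qquad\text{and}\qquad
  A::=(A_1+A_2)\both(A_3+A_4).
\]
A \emph{witness} for $n$ at $A$ is a production $A::=n$, or a production of the
second form together with numbers $n_i\in A_i$ such that
$n=n_1+n_2=n_3+n_4$. The system is \emph{exact} if, for each nonterminal $A$,
every $n\in A$ has exactly one witness at $A$ and every $n\notin A$ has none.
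\end{defi}

We abbreviate $A::=(A_1+A_2)\both(A_1+A_2)$ as $A::=A_1+A_2$. The \emph{program}
of a number system has the rule $A\to\wait_{4c-4}$ for each production of the
first form, and the rule $A\to(A_1\then A_2)\parallel(A_3\then A_4)$ for each
production of the second form.

\begin{lem}\label{lem:timing}
In the program of an exact system, $\#(A,t)=1$ if $t=4n-3$ for some $n\in A$,
and $\#(A,t)=0$ otherwise.
\end{lem}

\begin{proof}
We use induction on $t$ and Lemma~\ref{lem:count}. A production $A::=c$
contributes one run, of length $4c-3$. A production of the second form
contributes
\[
  \sum_{t_1+t_2=t_3+t_4=t-3}\ \prod_{i=1}^4\#(A_i,t_i)
\]
runs of length $t$. By the induction hypothesis, this is the number of
quadruples $n_i\in A_i$ with $t=4(n_1+n_2)-3=4(n_3+n_4)-3$. Thus $\#(A,t)$ is
the number of witnesses for $n$ at $A$ if $t=4n-3$, and is zero if $t$ is not of
this form.
\end{proof}

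The next lemma uses Je\.z's grammar for the powers of four~\cite{Jez08}, to
which we add an index for the exponent modulo~$k$.

\begin{lem}\label{lem:powers}
Let $k\ge1$ and $K=4^k$. For every $c\ge1$, one can construct an exact system
containing the set $P_c=\{cK^e\mid e\ge0\}$.
\end{lem}

\begin{proof}
Multiplying all sets and constants of an exact system by $c$ preserves
exactness, so it suffices to obtain $P_1$. For $i\in\{1,2,3,6\}$ and
$j\in\mathbb Z/k\mathbb Z$, let
$J_{i,j}=\{i\cdot4^e\mid e\ge0,\ e\equiv j\pmod k\}$. Then $P_1=J_{1,0}$. Take
the productions $J_{i,0}::=i$ for $i=1,2,3$ and, for all $j$,
\begin{align*}
  J_{1,j+1}&::=(J_{2,j}+J_{2,j})\both(J_{1,j}+J_{3,j}),\\
  J_{2,j+1}&::=(J_{6,j}+J_{2,j})\both(J_{1,j+1}+J_{1,j+1}),\\
  J_{3,j+1}&::=(J_{6,j}+J_{6,j})\both(J_{1,j+1}+J_{2,j+1}),\\
  J_{6,j}&::=(J_{3,j}+J_{3,j})\both(J_{1,j+1}+J_{2,j}).
\end{align*}
Consider a witness that uses one of these four productions. Let $a$ and $b$ be
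the exponents in its first sum. We claim that $a=b$. Otherwise, the first sum
involves no carry in base four. In the first production, its nonzero digits are
then $2$ and $2$, whereas those of the second sum are $1$ and $3$ or a single
$1$. In the other productions, the digits of the first sum add up to $5$ or $6$,
whereas those of the second add up to at most $3$. Both are impossible.

Hence the four productions can yield only $4^{a+1}$, $2\cdot4^{a+1}$,
$3\cdot4^{a+1}$, and $6\cdot4^a$, respectively, where $a\equiv j$. Each of these
numbers determines $a$, and its digits show that it can be written as the second
sum in exactly one way:
\[
  4^a+3\cdot4^a,\qquad 4^{a+1}+4^{a+1},\qquad
  4^{a+1}+2\cdot4^{a+1},\qquad 4^{a+1}+2\cdot4^a.
\]
The only elements not obtained in this way are $i\in J_{i,0}$ for $i=1,2,3$, and
the constant productions supply these.
\end{proof}

Numbers can only grow along productions, so we need a machine that never
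decreases a register. A \emph{monotone machine} has $k\ge3$ registers
$p_0,\dots,p_{k-1}$, finitely many states, and finitely many transitions
$(q,j,\gamma,q')$. The \emph{guard} $\gamma$ is $p_a=p_b$ or $p_a<p_b$ for some
$a\ne b$. The transition moves from state $q$ to state $q'$ and increments
$p_j$, provided that $\gamma$ holds after the increment. The machine starts in a
state $q_0$ with all registers zero. It is \emph{unambiguous} if each
configuration $(q,\seq p)$ is reached by at most one sequence of transitions.

\begin{lem}\label{lem:monotone}
From a counter machine $M$ one can construct an unambiguous monotone machine
with a state $q_f$ such that the following holds. If $M$ halts on input $i$
after $n$ steps, exactly one configuration $(q_f,\seq p)$ with $p_0=i$ is
reachable, and it satisfies $\sum_jp_j\ge n$. If $M$ does not halt on input $i$,
no such configuration is reachable.
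\end{lem}

\begin{proof}
An unconditional increment is expressed by three transitions with the guards
$p_0<p_1$, $p_0=p_1$, and $p_1<p_0$, exactly one of which is enabled. We
represent counter $h\ge1$ by $p_{2h-1}-p_{2h}$ and add one scratch register. To
increment the counter, we increment $p_{2h-1}$. To decrement it, we increment
$p_{2h}$. To test it, we increment the scratch register under one of the guards
$p_{2h}=p_{2h-1}$ and $p_{2h}<p_{2h-1}$. Let $q_f$ be the halting state of $M$,
which has no outgoing transition.

In a new initial state $q_0$, the machine has two options. It can increment
$p_0$ and then $p_1$, returning to $q_0$. Or it can increment the scratch
register and enter the initial state of $M$, after which it simulates $M$ on
input $p_0$. There are no other choices. A sequence of transitions is therefore
determined by how often it increments $p_0$ and by its length. These are the
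values of $p_0$ and $\sum_jp_j$ in its last configuration, so the machine is
unambiguous. Each step of $M$ takes at least one transition.
\end{proof}

Fix a monotone machine with $k$ registers, and let $K=4^k$. For a nonempty set
$I\subseteq\{0,\dots,k-1\}$, put
\[
  \langle\seq p\rangle_I=\sum_{j\in I}4^jK^{p_j}
  \qquad\text{and}\qquad
  V_I=\{\langle\seq p\rangle_I\mid\seq p\in\mathbb N^k\}.
\]
We omit the subscript of $\langle\seq p\rangle_I$ if $I$ contains all registers.
In base four, $\langle\seq p\rangle_I$ has the digit $1$ at the positions
$kp_j+j$ for $j\in I$, and $0$ elsewhere. Thus it determines $p_j$ for all
$j\in I$. Let $Q_j=P_{(K-1)4^j}$.

\begin{lem}\label{lem:move}
Let $j\in I$. For every $\seq p$ there is exactly one $n\in Q_j$ with
$\langle\seq p\rangle_I+n\in V_I$. For this $n$, the sum equals
$\langle\seq p'\rangle_I$, where $\seq p'$ is $\seq p$ with $p_j$ incremented.
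\end{lem}

\begin{proof}
The equation $\langle\seq p\rangle_I+(K-1)4^jK^e=\langle\seq p'\rangle_I$ is
equivalent to
\[
  \langle\seq p\rangle_I+4^jK^{e+1}=\langle\seq p'\rangle_I+4^jK^e.
\]
Neither side involves a carry in base four. So the equation holds if and only if
$p_h=p'_h$ for all $h\in I\setminus\{j\}$ and the multisets $\{p_j,e+1\}$ and
$\{p'_j,e\}$ are equal. The last condition means $e=p_j$ and $p'_j=p_j+1$.
\end{proof}

\begin{lem}\label{lem:reach}
For an unambiguous monotone machine, one can construct an exact system
containing all sets $V_I$ and, for every state $q$, the set
$S_q=\{\langle\seq p\rangle\mid(q,\seq p)\text{ is reachable}\}$.
\end{lem}

\begin{proof}
We start from disjoint copies of the systems of Lemma~\ref{lem:powers} for the
finitely many sets $P_c$ used below. They include the sets $Q_j$ and
$V_{\{j\}}=P_{4^j}$. For each $I$ with at least two elements, choose $j\in I$
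and add $V_I::=V_{I\setminus\{j\}}+V_{\{j\}}$. The positions of the digits
determine both summands, so the system remains exact.

For a guard $\gamma$ on the registers $a$ and $b$, let $G_\gamma$ be the set of
all $\langle\seq p\rangle_{\{a,b\}}$ such that $\seq p$ satisfies $\gamma$. Then
$G_{p_a=p_b}=P_{4^a+4^b}$. For the other guards, add
\begin{align*}
  G_{p_a<p_b}&::=(G_{p_a=p_b}+Q_b)\both(V_{\{a\}}+V_{\{b\}}),\\
  G_{p_a<p_b}&::=(G_{p_a<p_b}+Q_b)\both(V_{\{a\}}+V_{\{b\}}).
\end{align*}
By Lemma~\ref{lem:move}, the first production gives one witness for each pair
with $p_b=p_a+1$, the second gives one for each pair with $p_b>p_a+1$, and there
are no others.

Let $I_\gamma$ be the set of registers that $\gamma$ does not mention. It is
nonempty since $k\ge3$. The sums in $G_\gamma+V_{I_\gamma}$ are the numbers
$\langle\seq p\rangle$ such that $\seq p$ satisfies $\gamma$, and each arises
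once. Finally, add $S_{q_0}::=\langle0,\dots,0\rangle$ and, for each transition
$(q,j,\gamma,q')$,
\[
  S_{q'}::=(S_q+Q_j)\both(G_\gamma+V_{I_\gamma}).
\]
By Lemma~\ref{lem:move}, the witnesses using this production correspond
bijectively to the applications of the transition to reachable configurations,
and each is a witness for the code of the resulting registers. By unambiguity,
every reachable configuration other than the initial one results from exactly
one application of a transition to a reachable configuration. The initial one
results from none and is witnessed by the constant production.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemmas~\ref{lem:monotone} and~\ref{lem:reach} to $M$, and take the table
of the program of the resulting system. Let $s_j=\code{l_j}$ and
$t_j=\code{r_j}$. With $Y=V_{\{1,\dots,k-1\}}$, define
\[
  w_i=S_{q_f}\parallel(\wait_{4K^i-1}\then Y)
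  \qquad\text{and}\qquad u_i=\code{w_i}.
\]
By Lemmas~\ref{lem:count} and~\ref{lem:timing}, the first component of $w_i$ has
one run of length $4N-3$ for each $N\in S_{q_f}$, the second has one run of
length $4N-3$ for each $N\in K^i+Y$, and they have no other runs. Hence $w_i$
has one run, of length $4N-2$, for each $N\in S_{q_f}\cap(K^i+Y)$, and no
others.

The set $K^i+Y$ consists of the numbers $\langle\seq p\rangle$ with $p_0=i$. By
Lemma~\ref{lem:monotone}, the intersection is empty if $M$ does not halt on
input $i$. If $M$ halts after $n$ steps, the intersection has one element
$N=\langle\seq p\rangle$, and $N>\sum_jp_j\ge n$. Lemma~\ref{lem:runs} turns
these facts into the claims about solutions. For the last claim, take a machine
whose halting set is undecidable.
\end{proof}

Every problem in Theorem~\ref{thm:main} has a CSU with at most one element. Yet
for a suitable fixed $M$, no algorithm computes this CSU. Nor does any
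computable function of the problem bound the size of the solution, since a
bounded search would then decide unifiability. Whichever oracles it uses, a
sound and complete unification procedure runs forever without output on some of
these problems.

The linearity hypothesis of VBN's theorem is needed for decidability as well.
Following their example for that hypothesis, we can use a new constant $\cst k$
to rewrite~\eqref{eq:main} as
\[
  \cst k\,(\lambda x.\,F\,\seq s)\,(\lambda\seq z.\,F\,\seq z)\;\unif\;
  \cst k\,(\lambda x.\,\cg\,u\,(G\,\seq t))\,(\lambda\seq z.\,G\,\seq z).
\]
This problem is solid and quadratic, and its two sides share no variables.

\section{An Obstacle to Finite Presentations}\label{sec:sparse}

Theorem~\ref{thm:main} shows that a grammar for the CSU cannot be computed, if
emptiness is decidable for the grammars in question. It leaves open whether such
a grammar always exists. A diagonal argument shows that it does not. Je\.z and
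Okhotin proved a corresponding result on the growth of conjunctive
languages~\cite{JO10}.

\begin{thm}\label{thm:sparse}
Let $\mathcal L_0,\mathcal L_1,\dots$ be a uniformly recursively enumerable
family of sets of terms such that $\{e\mid\mathcal L_e\text{ is infinite}\}$ is
recursively enumerable. Then some problem of the form~\eqref{eq:main} has
infinitely many solutions, all ground, but no infinite $\mathcal L_e$ consists
of solutions. In particular, for no CSU $U$ of this problem does
$\{\sigma F\mid\sigma\in U\}$ belong to the family.
\end{thm}

\begin{proof}
By adding a set to the family, we may assume that some $\mathcal L_e$ is
infinite. Let $e_0,e_1,\dots$ be a computable list of the indices of the
infinite sets. Choose a nondecreasing computable function $f$ such that $f(i)$
exceeds the sizes of the first $i+1$ distinct terms enumerated in
$\mathcal L_{e_i}$. Let $M$ be a counter machine that computes $f(i)$ in an
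initially empty counter. It halts on every input $i$, after at least $f(i)$
steps.

Take $\seq s$ and $\seq t$ as in the proof of Theorem~\ref{thm:main}, and let
$u=\code{S_{q_f}}$. By Lemmas~\ref{lem:runs}, \ref{lem:timing},
and~\ref{lem:monotone}, the solutions are ground and correspond bijectively to
the inputs $i$, and the solution for $i$ has size greater than $f(i)$. Since $f$
is nondecreasing, at most $i$ solutions have size below $f(i)$. But
$\mathcal L_{e_i}$ contains $i+1$ terms of size below $f(i)$, so one of them is
not a solution. The last claim follows from Remark~\ref{rem:solutions}.
\end{proof}

We regard a grammar for solutions as generating their bodies, with the
parameters read as terminal symbols. For higher-order tree grammars, it is
decidable whether a given terminal occurs unboundedly often in the generated
trees~\cite{CPSW16}, and hence whether the language is infinite. So
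Theorem~\ref{thm:sparse} gives a single problem that defeats grammars of all
orders, including the regular and context-free tree grammars.

\section{A Decidable Fragment}\label{sec:decidable}

We now show that unifiability is decidable for problems that are solid,
quadratic, and binder-free. In such a problem, no bound variable is in scope at
a free variable. The arguments of free variables are therefore closed ground
terms of base type. They may contain abstractions and constants of any order.

\begin{exa}
The problem $F\,(\cst f\,\cst a)\unif\cst f\,(F\,\cst a)$ belongs to the
fragment. Its solutions are the terms $\lambda z.\,\cst f^n\,z$, so it has no
finite CSU. Thus the fragment supports VBN's \textsf{OracleFail} transition, but
not always their \textsf{OracleSucc} transition.
\end{exa}

We translate problems into constraints on ground first-order terms over a finite
signature. Let $(L_q,L'_q)$ be finitely many pairs of regular tree languages.
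They determine the relation $R$ that consists of all pairs
$(C[a_1,\dots,a_n],C[b_1,\dots,b_n])$, where $C$ is a context with $n\ge0$ holes
and each $(a_i,b_i)$ belongs to some $L_q\times L'_q$. These are the relations
of \emph{ground tree transducers}, or \emph{GTT relations}. We use the following
known facts~\cite{DHLT90}, \cite[Chapter~3]{TATA}. GTT relations are effectively
closed under inverse, composition, and transitive closure, and the image of a
regular language under a GTT relation is effectively regular. We write $RR'$ for
$R$ followed by $R'$, and we apply relations to tuples componentwise. Directly
from the definition, $R$ is reflexive, and
\begin{equation}\label{eq:gtt}
  a\mathrel R\cst f(\seq b)
  \iff
  \begin{cases}
    a=\cst f(\seq a)\text{ for some }\seq a\text{ with }
       \seq a\mathrel R\seq b,\text{ or}\\
    a\in L_q\text{ and }\cst f(\seq b)\in L'_q\text{ for some }q.
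  \end{cases}
\end{equation}

A \emph{GTT system} is a finite multiset of \emph{atoms} $v\mathrel Rw$ and
$v\in L$. Here $R$ is a GTT relation, $L$ is regular, and $v$ and $w$ are
first-order terms whose variables range over ground terms. We identify
$v\mathrel Rw$ with $w\mathrel{R^{-1}}v$. The system is \emph{quadratic} if no
variable occurs in it more than twice. Its \emph{weight} is the number of
occurrences of function symbols, including constants, in its terms.

\begin{lem}\label{lem:translate}
From a solid, quadratic, binder-free problem $E$ one can compute a quadratic GTT
system that is satisfiable if and only if $E$ has a unifier.
\end{lem}

\begin{proof}
We first remove the types and binders. Write terms with De Bruijn indices,
annotate the indices and abstractions with their types, and read the result as
an untyped first-order term in which each $\lambda$ is a unary symbol. The
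parameters $\seq z$ of the value of a free variable keep their names. Since the
arguments of free variables are closed, $B[\seq s]$ is then ordinary first-order
substitution. Let $\Sigma$ consist of the constants, indices, and $\lambda$
symbols of $E$ and a new constant $\bot$. A \emph{first-order solution} assigns
to each $F$ a term $B_F$ over $\Sigma$ and the parameters of $F$, such that
replacing each $F\,\seq s$ by $B_F[\seq s]$ makes the two sides of every
constraint identical.

A unifier $\sigma$ yields a first-order solution. In the body of each
$\sigma F$, replace by $\bot$ every maximal subterm whose root is neither a
parameter nor in $\Sigma$. This has the same effect as performing the
replacement on the instantiated constraints, so their sides stay identical.

Conversely, a first-order solution can be \emph{repaired}. We repair a term from
the root down, given an expected type $\tau$ and a list of enclosing binders. If
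$\tau$ is functional, the root is legal if it is the matching $\lambda$ symbol.
If $\tau$ is a base type, the root is legal if it is a parameter, constant, or
index with result type $\tau$, where an index must refer to an enclosing binder
of its own type. We keep a legal root and repair its arguments at their expected
types. Otherwise we replace the whole subterm by a fixed closed term
$\lambda\seq y.\,Z$ of type $\tau$, with $Z$ a new free variable.

An argument $s_j$ is closed and well typed, and its root is a constant. So
repair treats it as it treats $z_j$: it is kept unchanged if it has the expected
type and is discarded otherwise. Hence repair commutes with
$B\mapsto B[\seq s]$. The remaining parts of $E$ are well typed and place no
binder above a free variable. Repairing both sides of each instantiated
constraint therefore shows that the repaired terms $B_F$ are the bodies of a
unifier.

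It remains to describe the first-order solutions. Replace each occurrence of a
subterm $F\,\seq s$ in $E$ by its own new variable, and read the constraints as
atoms for the identity relation. If $F$ has two occurrences $F\,\seq s$ and
$F\,\seq t$, replaced by $X$ and $X'$, add the atom $X\mathrel RX'$, where $R$
is given by the pairs $(\{s_j\},\{t_j\})$. This atom says exactly that
$X=B[\seq s]$ and $X'=B[\seq t]$ for some $B$. If $F$ occurs once, no atom is
needed, since $B_F$ can ignore its parameters. The resulting system is
quadratic.
\end{proof}

We say that a system \emph{splits into} finitely many systems if these can be
computed from it, are quadratic, and at least one of them is satisfiable exactly
when the original is. The difficult case is the one in which first-order
unification would fail the occurs check. A \emph{cycle} of length $c\ge1$ is a
list of atoms $X_i\mathrel{R_i}v_i$, for $1\le i\le c$, with distinct variables
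$X_i$, such that $X_{i+1}$ is a proper subterm of $v_i$, where $X_{c+1}=X_1$.

\begin{lem}\label{lem:cycle}
A quadratic GTT system with a cycle splits into systems of smaller weight.
\end{lem}

\begin{proof}
Consider an atom $X\mathrel Rv$ and an occurrence of a variable $X'$ strictly
inside $v$. Write $v=D[X',\seq w]$, where the context $D$ consists of just the
symbols on the path to $X'$, and $\seq w$ lists the subterms that branch off
this path. Apply~\eqref{eq:gtt} repeatedly along the path. The atom holds if and
only if, for some values of new variables $Z$ and $\seq Y$, one of the following
finitely many alternatives holds:
\begin{description}
\item[Pass] $X=D[Z,\seq Y]$, \ $Z\mathrel RX'$, and $\seq Y\mathrel R\seq w$.
\item[Cut] $X=D'[Z,\seq Y]$, \ $\seq Y\mathrel R\seq w'$, \ $Z\in L_q$, and
  $D''[X',\seq w'']\in L'_q$. Here $q$ is an index of $R$, and the path is
  divided as $D[X',\seq w]=D'[D''[X',\seq w''],\seq w']$, where $D'$ may be
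  empty but $D''$ is not.
\end{description}
Suppose that $X$ occurs twice in the system. To \emph{take} an alternative, we
replace the atom by it and then remove the equation for $X$ by substituting into
the one remaining occurrence of $X$. Each new variable then occurs twice, and
each symbol of $D$ is kept once. So the system stays quadratic and keeps its
weight.

After a cut, there is an atom of the form $\cst f(\seq v)\in L$. The set of
tuples $\seq a$ with $\cst f(\seq a)\in L$ is a finite union of products of
regular languages, which can be read off an automaton for $L$. Choosing one
product replaces the atom by atoms $v_i\in L_i$ and lowers the weight. It
remains to deal with the passes, which we do by induction on the length $c$ of
the cycle.

If $c\ge2$, apply the above to the first atom, with $X=X_1$ and $X'=X_2$. After
a pass, $X_2$ occurs only as a side of the two atoms $Z\mathrel{R_1}X_2$ and
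$X_2\mathrel{R_2}v_2$. Replace them by $Z\mathrel{R_1R_2}v_2$. Since
$D[Z,\seq Y]$ has been substituted into $v_c$, the variables $Z,X_3,\dots,X_c$
now form a cycle of length $c-1$.

If $c=1$, the atom is $X\mathrel RD[X,\seq w]$, and $X$ occurs nowhere else. Let
\[
  T=\{\seq b\mid a\mathrel RD[a,\seq b]\text{ for some }a\}.
\]
If $a\mathrel RD[a,\seq b]$ and $\seq b\mathrel R\seq b'$, then $a'=D[a,\seq b]$
satisfies $a\mathrel Ra'$, and hence $a'\mathrel RD[a',\seq b']$
by~\eqref{eq:gtt}. So $T$ is closed under applying $R$ to all components at
once. Because $R$ is reflexive, chains of $R$ in different components can be
padded to a common length. Therefore $T$ is also closed under applying the
transitive closure $R^*$ componentwise. Consequently, we preserve satisfiability
if we replace the atom by
\[
  X\mathrel RD[X,\seq U]\qquad\text{and}\qquad\seq U\mathrel{R^*}\seq w,
\]
with new variables $\seq U$. The system stays quadratic and keeps its weight.

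Now consider the alternatives for $X\mathrel RD[X,\seq U]$, with $X'=X$. If the
system is satisfiable, choose a satisfying assignment in which the value of $X$
is as small as possible. Suppose that it satisfies the pass. Then
$Z\mathrel RD[Z,\seq Y]$ and $\seq Y\mathrel{R^*}\seq w$. Giving $X$ and
$\seq U$ the values of $Z$ and $\seq Y$ thus satisfies the system with a smaller
value of $X$, a contradiction. So the assignment satisfies a cut, and we may
discard the pass.
\end{proof}

\begin{lem}\label{lem:gtt}
Satisfiability of quadratic GTT systems is decidable.
\end{lem}

\begin{proof}
The empty system is satisfiable. We split every other system into systems that
are smaller in the lexicographic order on the weight and the number of
variables. This yields a finite search tree. We use the first of the following
cases that applies.
\begin{enumerate}
\item There is an atom $\cst f(\seq v)\in L$. We lower the weight as in the
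  proof of Lemma~\ref{lem:cycle}. If $\cst f$ is a constant, this amounts to
  evaluating the atom.
\item There is an atom $\cst f(\seq v)\mathrel R\cst f'(\seq w)$.
  By~\eqref{eq:gtt}, we can replace it either by two membership atoms, to which
  case~(1) applies, or, if $\cst f=\cst f'$, by $\seq v\mathrel R\seq w$. The
  weight decreases.
\item Some variable $X$ of the system does not occur below a function symbol. We
  eliminate it without increasing the weight. If $X$ occurs only in one atom
  $X\mathrel Rv$, possibly with $v=X$, we delete this atom, using reflexivity.
  If $X$ occurs only in membership atoms, we check that their languages have a
  common element and delete them. Otherwise we replace $v\mathrel RX$ and
  $X\mathrel{R'}w$ by $v\mathrel{RR'}w$, or we replace $X\in L$ and
  $X\mathrel Rv$ by $v\in R(L)$.
\item Otherwise, every variable occurs below a function symbol, so some atom
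  contains a function symbol. Every such atom has the form $X\mathrel Rv$. Its
  variable $X$ occurs strictly inside $v'$ for some atom $X'\mathrel{R'}v'$ of
  the same form. Moving from atom to atom in this way, we eventually return to
  an atom already visited. Different atoms on the way have different variables
  on the left, since otherwise a variable would occur three times. So there is a
  cycle, and Lemma~\ref{lem:cycle} applies.\qedhere
\end{enumerate}
\end{proof}

\begin{thm}\label{thm:decidable}
Unifiability is decidable for solid problems in which every free variable occurs
at most twice and no free variable occurs below a $\lambda$.
\end{thm}

\begin{proof}
Combine Lemmas~\ref{lem:translate} and~\ref{lem:gtt}.
\end{proof}

\begin{exa}
Take a table, regard its labels as constants, and consider
$F\,\seq l\unif\cg\,u\,(F\,\seq r)$. This is the problem of
Lemma~\ref{lem:runs} without its binder. If $R$ is given by the pairs
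$(\{r_j\},\{l_j\})$, the problem becomes the cycle $X\mathrel R\cg(u,X)$. The
procedure replaces it by $X\mathrel R\cg(U,X)$ and $U\mathrel{R^*}u$. The only
satisfiable cut gives $U=\cd$. So the problem is unifiable if and only if $u$
rewrites to $\cd$ in the ordinary sense. The clock of Example~\ref{exa:clock} is
gone, because a finished process can now wait for the others.
\end{exa}

\section{An Extension to Three Occurrences}\label{sec:three}

A third occurrence of $F$ can take over the role of the binder. We use it to
check, at each step, that either all leaves move or none does.

\begin{thm}\label{thm:three}
There are closed ground first-order terms $\seq s$, $\seq t$, $\seq t'$ and a
ternary constant $\ch$ such that it is undecidable, given a closed ground
first-order term $u$, whether
\begin{equation}\label{eq:three}
  F\,\seq s\;\unif\;\ch\,u\,(F\,\seq t)\,(F\,\seq t')
\end{equation}
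has a unifier.
\end{thm}

\begin{proof}
The proof of Theorem~\ref{thm:main} gives a fixed table for which it is
undecidable whether a given tree $u$ has a run. Regard its labels as constants,
and add constants $\co$ and $\ce$ of base type. The variable $F$ has $m+3$
parameters, which receive the following arguments:
\[
\begin{array}{c|cccc}
        & z_j\ (1\le j\le m) & y & y_\cd & y_\co\\ \hline
\seq s  & l_j & \cg\,\co\,\co & \ch\,\cd\,\ce\,\ce & \ch\,\co\,\ce\,\ce\\
\seq t  & r_j & \co & \ce & \ce\\
\seq t' & \co & \co & \ce & \ce
\end{array}
\]
We show that~\eqref{eq:three} has a unifier if and only if $u$ has a run. For a
term $w$ and a word $p\in\{1,2\}^*$, define the \emph{entry} $w(p)$ as follows.
If $w=\ch\,a\,w_1\,w_2$, then $w(\varepsilon)=a$ and $w(ip)=w_i(p)$. If the head
of $w$ is not $\ch$, all entries are undefined.

Suppose that $B$ is the body of a solution, and let
$W=B[\seq s]=\ch\,u\,(B[\seq t])\,(B[\seq t'])$. Then $W(\varepsilon)=u$. Since
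$\ch$ does not occur in $\seq t$ or $\seq t'$, the entries $W(1p)$ and $W(2p)$
are defined exactly if $B(p)$ is, and in that case
\begin{equation}\label{eq:entries}
  W(p)=B(p)[\seq s],\qquad W(1p)=B(p)[\seq t],\qquad W(2p)=B(p)[\seq t'].
\end{equation}
If $W(p)$ is defined but $B(p)$ is not, then the corresponding $\ch$ in $W$
comes from the argument for $y_\cd$ or $y_\co$, so $W(p)$ is $\cd$ or $\co$.
Since $W$ is finite, every sequence of entries $W(p),W(1p),W(11p),\dots$
therefore ends in $\cd$ or $\co$.

By~\eqref{eq:entries} and induction on the length of $p$, each $W(p)$ is built
from $\cg$, $\co$, and labels, and each $B(p)$ is built from these, $\seq z$,
and $y$. By the choice of arguments, $W(1p)$ contains $\co$ if and only if
$W(p)$ does, and it contains a label if and only if $W(p)$ does. Hence no entry
of $W$ contains both $\co$ and a label.

Since $u$ does not contain $\co$, the sequence
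$W(\varepsilon),W(1),W(11),\dots$ avoids $\co$ and ends in $\cd$. So each
$B(1^i)$ is built from $\cg$, labels, and $\seq z$. It cannot contain both a
label and a parameter, since $W(21^i)$ would then contain both a label and
$\co$. If it contains no parameter, then $W(1^{i+1})=W(1^i)$. Otherwise it is a
frame, and hence a step from $W(1^i)$ to $W(1^{i+1})$. These steps form a run
from~$u$.

Conversely, let $C_1,\dots,C_n$ be a run from $u$. We define terms $a_p$ and
$b_p$ by recursion on the length of $p$, starting from $a_\varepsilon=u$. If
$p=1^i$ with $i<n$, let $b_p=C_{i+1}$. Otherwise, let $b_p$ be $a_p$ with one
occurrence of $\cg\,\co\,\co$, if there is any, replaced by $y$. Put
$a_{1p}=b_p[\seq t]$ and $a_{2p}=b_p[\seq t']$. In all cases
$b_p[\seq s]=a_p$.

For $p$ of length $n$, the term $a_p$ is $\cd$ or is built from $\cg$ and $\co$.
With each further letter, $\cd$ and $\co$ stay unchanged and the other terms
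shrink. So there is an $N$ such that $a_p\in\{\cd,\co\}$ for all $p$ of length
$N$. Let $B_p=y_{a_p}$ for these $p$, and $B_p=\ch\,b_p\,B_{p1}\,B_{p2}$ for
shorter $p$. With the body $B_\varepsilon$ for $F$, both sides
of~\eqref{eq:three} become the complete $\ch$-tree that has the entry $a_p$ for
every $p$ of length at most $N$ and has $\ce$ at depth $N+1$.
\end{proof}

\section{Discussion and Related Work}

Our results connect three areas of earlier work.

The first is the search for small undecidable classes of second-order problems,
which began with Goldfarb~\cite{Gol81}. Schubert~\cite{Sch98} proved
undecidability for ground arguments. Levy and Veanes~\cite{LV00} proved it for
two second-order variables that occur twice each, together with first-order
variables. They also proved it for ground arguments and five occurrences of
second-order variables, using either two such variables or one together with
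first-order variables. Ganzinger, Jacquemard, and Veanes~\cite{GJV00} need only
one second-order variable with two occurrences, but again use several
first-order variables. Our bounds count the occurrences of all free variables.
The device of storing a computation as a list, which the equation compares with
its own tail, comes from this line of work. Cerna and Parsert~\cite{CP26} treat
one second-order variable, without first-order variables or binders, modulo
associativity, and ask about the case without equational axioms. The problems of
Theorem~\ref{thm:three} fall into that case. For ground arguments,
Theorem~\ref{thm:decidable} shows that their three occurrences are the fewest
possible.

The second area is that of decidable fragments. VBN's oracle builds on work by
Prehofer, who also found that bound variables affect the decidability of
second-order problems with one linear side~\cite{Pre94}. Levy~\cite{Lev96}
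proved decidability for two occurrences per variable in linear second-order
unification, where a solution must use each parameter exactly once.
Theorem~\ref{thm:decidable} restricts the arguments and leaves the solutions
unrestricted. Niederhauser and Middeldorp~\cite{NM26} give a complete procedure
for deterministic higher-order patterns and ask whether their unifiability is
decidable. Our results do not answer this question. The terms
in~\eqref{eq:main} do, however, meet every condition on such patterns except
that no argument may be a subterm of another. A decision procedure for these
patterns must therefore rely on that condition, even for two variable
occurrences.

The third area is that of conjunctive grammars, introduced by
Okhotin~\cite{Okh01}. The productions in Lemma~\ref{lem:powers} are
Je\.z's~\cite{Jez08}, up to the added index. The technique of changing digits by
an addition and filtering the result by an intersection is due to Je\.z and
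Okhotin~\cite{JO10,JO17}. Our processes resemble the synchronized alternating
pushdown automata of Aizikowitz and Kaminski~\cite{AK08}, which characterize
conjunctive grammars. What we add is that the scope of a single bound variable
enforces this synchronization, at no cost in variable occurrences.

\section{Conclusion}

We showed that VBN's theorem on solid terms is tight in a strong sense. If the
two terms may share one variable, with one occurrence on each side, unifiability
becomes undecidable, and tree grammars no longer suffice to present the CSUs. If
no free variable occurs below a binder, the boundary for solid problems lies
between two and three occurrences per variable, and its decidable side provides
a new failure oracle.

Several questions remain. We made no attempt to minimize the arity of $F$, and
we do not know the least arity at which~\eqref{eq:main} is undecidable. We have
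not determined the complexity of the fragment of Section~\ref{sec:decidable}. It
would also be useful to learn how often this fragment arises during proof
search, and whether an oracle for it pays off in practice.

\end{document}
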